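# Approximation Schemes for Infinite-Horizon Stochastic Capacitated Lot-Sizing with Monotone Costs and No Disposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known fully polynomial approximation schemes for single-item lot-sizing process the periods one at a time, so they do not apply to the stationary infinite-horizon model. We give a scheme for that model. Demands are independent and identically distributed on an explicitly listed set of non-negative integers, production is capacitated, shortages are backlogged, and stock cannot be disposed of. The production, holding and backlogging costs are arbitrary monotone functions of at most polynomial growth.

We compute a randomized policy whose discounted cost is at most $1+\epsilon$ times the optimum plus $\eta$. The running time is polynomial in $1/\epsilon$, $\log(1/\eta)$ and the binary size of the data, including the discount factor. The same guarantee holds for long-run average cost, provided that mean demand is positive and below capacity and that the inventory costs eventually grow at least linearly. If the inventory cost vanishes only at zero, the term $\eta$ can be dropped. In particular, the classical model with a setup cost, a capacity and positive linear inventory costs has a fully polynomial approximation scheme.

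*Subject classification:* Analysis of algorithms: approximation schemes. Dynamic programming: infinite horizon. Inventory/production: stochastic lot-sizing with capacities and setup costs.

---

A facility produces one item, period after period, up to a fixed capacity. Demand is random, shortages are backlogged, and stock leaves the system only by being sold. The task is to find a production policy of minimum expected discounted cost, or of minimum long-run average cost.

Two special cases with convex inventory costs are well understood. With a setup cost and no capacity, an $(s,S)$ policy is optimal (Scarf 1960; Iglehart 1963), and it can be found in pseudo-polynomial time (Zheng and Federgruen 1991). With a capacity and no setup cost, a modified base-stock policy is optimal (Federgruen and Zipkin 1986). When both features are present, optimal policies need not have either form, and only partial descriptions are known (Chen and Lambrecht 1996; Gallego and Scheller-Wolf 2000).

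For a finite horizon, approximation has been very successful. Van Hoesel and Wagelmans (1997) gave the first fully polynomial approximation scheme (FPTAS) for deterministic capacitated lot-sizing, allowing arbitrary monotone holding costs. Their central difficulty was that a larger inventory is not always preferable, because it cannot be thrown away. Chubanov, Kovalyov and Pesch (2006) removed the remaining concavity assumptions.

For independent random demands, Halman et al. (2009) gave an FPTAS for convex costs. Halman, Orlin and Simchi-Levi (2012) allowed monotone production costs together with linear holding, backlogging and disposal costs. Halman et al. (2014) and Halman and Nannicini (2019) developed frameworks for finite-horizon dynamic programs with monotone or convex value functions.

All these algorithms take time at least proportional to the number of periods. Truncating a problem with discount factor $\beta$ leaves about $1/(1-\beta)$ periods, which is exponential in the input size. Under average cost, the relevant time scale may be an exponentially long production cycle, or the relaxation time of a facility working close to capacity. Linear programming avoids the horizon but needs a variable for every inventory level. As far as we know, no approximation scheme with running time polynomial in the binary input size has been published for the stationary model with a setup cost and a capacity, even for linear inventory costs.

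We give such a scheme for general monotone costs. It rests on three steps.

1. Holding costs are charged at the moment of production, which makes a larger inventory preferable. This is the marginal cost accounting of Levi et al. (2007). The exact charges involve a renewal function, and we construct a substitute with polynomially many pieces whose error does not accumulate over time.
2. We show that a near-optimal policy needs only polynomially many decisions between visits to a small, explicit set of inventory levels, although exponentially many periods may pass between visits. The policy imitates an optimal one that faces delayed and slightly inflated demands. The inflation is too small to detect statistically, but it builds a safety stock that covers the delay. This is the main step.
3. The pieces between visits are optimized by dynamic programming and assembled with the ellipsoid method.

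Several tools come from elsewhere. Geometric rounding of monotone functions and distributions follows Halman et al. (2009) and Li and Shi (2014). Approximation by piecewise constant controls is familiar for diffusions (Krylov 1999). Lemma 1 expresses the known stability of finite Markov models under relative changes of the transition probabilities (O'Cinneide 1993; Solan 2003). Running the ellipsoid method with an approximate separation routine goes back to Karmarkar and Karp (1982).

Section 1 defines the model, and Section 2 carries out the first step. Sections 3 and 4 contain the second step. Section 5 presents the scheme for discounted cost. Section 6 treats average cost, purely relative error, start-up and reservation costs, and finite horizons with time-varying data. Section 7 concludes.

## 1 Problem definition

For each period $t=1,2,\dots$ we write

- $x_t$ for the inventory level before production, with $x_1=0$;
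- $q_t\in\{0,\dots,c\}$ for the amount produced, where $c$ is the capacity;
- $y_t=x_t+q_t$ for the level after production;
- $D_t$ for the demand, so that $x_{t+1}=y_t-D_t$.

Period $t$ costs $p(q_t)+h(x_{t+1})$. Our assumptions are the following.

> The $D_t$ are independent copies of a variable $D$. It takes distinct non-negative integer values $d_1,\dots,d_m$ with rational probabilities $\pi_1\ge\dots\ge\pi_m>0$, which are listed in the input.
>
> The function $p$ is non-decreasing. The function $h$ is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$. Both are integer valued, vanish at $0$, and can be evaluated in polynomial time.
>
> The *size* of the instance is a given integer $n\ge2$. It bounds the binary encoding length of $c$, $p(c)$, the demand distribution and the rational discount factor $\beta\in(0,1)$, if there is one. Moreover, $h(x)\le(2+|x|)^n$ for all $x$.

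A policy chooses $q_t$ from the past, possibly at random. The optimal discounted and average costs are

$$z^*=\inf\ \mathbb E\sum_{t\ge1}\beta^{t-1}\big(p(q_t)+h(x_{t+1})\big),\qquad \bar z=\inf\ \limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t\le N}\big(p(q_t)+h(x_{t+1})\big).$$

Until Section 6 we consider $z^*$. We interpret discounting as *termination*: after every period the process stops with probability $1-\beta$, independently of everything else.

## 2 Paying for holding in advance

### 2.1 Preliminaries

Let $\epsilon,\eta\in(0,1)$ be given. We use a small constant multiple $\delta$ of $\epsilon$ and a large integer $\Lambda$, with the following conventions.

- *Polynomial* means polynomial in $n$, $1/\delta$ and $\Lambda$.
- A quantity is *moderate* if its absolute value is at most $(\Lambda/\delta)^{\mathrm{poly}(n)}$.
- A quantity is *negligible* if it is at most $e^{-\Lambda}$ times a moderate quantity.
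- $X\lesssim Y$ means that $X$ exceeds $Y$ by at most a negligible amount.

All these bounds are explicit. A value of $\Lambda$ polynomial in $n$, $\log(1/\delta)$ and $\log(1/\eta)$ makes every negligible term below smaller than $\eta(1-\beta)/100$. We fix such a value.

Put $T=\lceil\Lambda/(1-\beta)\rceil$ and $Z=2^nT$. In the first $T$ periods all inventory levels lie in $[-Z,Z]$. The probability of surviving period $T$ is negligible, and so is the expected cost incurred afterwards by any policy.

Let $\mathcal G_\delta$ be the set of integers generated from $0$ by $s\mapsto\max\{s+1,\lfloor(1+\delta)s\rfloor\}$. It has $O(\delta^{-1}\log S)$ elements below any $S\ge2$. For every integer $s\ge0$ it meets both $[(1-\delta)s,s]$ and $[s,(1+\delta)s]$.

To *round* a non-negative function $f$ is to replace it by a step function between $f$ and $(1+\delta)f$. Binary search does this in polynomial time, preserving monotonicity, when $f$ has polynomially many known monotone pieces and the arguments and values involved have polynomial encoding length.

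For real $\alpha$, let $\varphi_\alpha(u)=e^{\alpha}u$ if $u\ge0$ and $\varphi_\alpha(u)=e^{-\alpha}u$ if $u<0$. These functions are increasing, and $\varphi_\alpha\circ\varphi_{\alpha'}=\varphi_{\alpha+\alpha'}$. For $\alpha\ge0$ they are convex and subadditive, and $\varphi_\alpha(u)\ge u$.

**Lemma 1** *Let $X$ be a set of at most $N$ reals, and let $\gamma=\delta/(2N)$. There are piecewise linear functions $\psi^+$ and $\psi^-$, vanishing at $0$ and with slopes in $[1,e^\delta]$, and numbers $\lambda_u^\pm\in[1,e^\delta]$, such that for all $u\in X$ and all real $w$,*

$$\psi^+(w)-\psi^+(u)\ge\lambda^+_u\varphi_\gamma(w-u),\qquad \psi^-(w)-\psi^-(u)\le\lambda^-_u\varphi_{-\gamma}(w-u).$$

**Proof.** Moving from left to right, let the slope of $\psi^+$ start at $1$ and be multiplied by $e^{2\gamma}$ at each point of $X$. Let the slope of $\psi^-$ start at $e^\delta$ and be divided by $e^{2\gamma}$ at these points. Take $\lambda_u^\pm$ to be the geometric mean of the two slopes at $u$. The inequalities follow from convexity and concavity. □

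### 2.2 An approximate renewal function

For $f$ on the integers, put $Pf(z)=\beta\,\mathbb Ef(z-D)$. Consider the expected discounted time for which an initial stock $z$ stays non-negative without production. This function solves $U-PU=1$ on $z\ge0$, and it can have exponentially many steps. We need a simple function that approximately satisfies the equation itself.

**Lemma 2** *In polynomial time we can compute a non-decreasing, eventually constant, piecewise linear function $U$ such that $U(z)=0$ for integers $z<0$ and*

$$1\le U(z)-PU(z)\le1+\delta\qquad(z=0,1,\dots,Z).$$

*Its values and its integer breakpoints are moderate.*

**Proof.** Let $N$ be an integer to be chosen, and let $\bar k$ be the least integer with $2^{\bar k}>Z$. Norms and $O(\cdot)$ terms in this proof are uniform over the integers. We construct non-decreasing step functions $f_0,\dots,f_{\bar k+1}$ with values in $[0,1]$ that vanish on the negative integers. The first one, $f_0$, is the indicator of $z\ge0$.

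*Stage $k$.* Put $\Delta=2^k$. Obtain $D^{(k)}$ by rounding $D$ at random to an adjacent multiple of $\Delta$, without changing its conditional mean. Let $P_kf(z)=\beta\,\mathbb Ef(z-D^{(k)})$. Then $I-P_k=\lambda(I-Q)$, where

$$\lambda=1-\beta+\beta\,\mathbb E\min\{D/\Delta,1\},\qquad Qf(z)=\frac\beta\lambda\,\mathbb E\big[f(z-D^{(k)});\,D^{(k)}\ne0\big].$$

Acting on distribution functions, $Q$ performs one step of a random walk that either dies or moves right by at least $\Delta$.

Let $g_0=f_k$, and let $g_{i+1}$ be $Qg_i$ with its values rounded down to multiples of $N^{-4}$. Define

$$f_{k+1}=N^{-3}\sum_{i=1}^{N^3}g_i,\qquad u_k=\frac1\lambda\sum_{i=0}^{N^3-1}(1-iN^{-3})\,g_i .$$

Summation by parts gives

$$(I-P_k)u_k=f_k-f_{k+1}+O(1/N).\tag{1}$$

The walk visits an interval of length $4N^2\Delta$ at most $4N^2+1$ times, and $\|g_i-Q^if_k\|\le1/N$. Hence

$$f_{k+1}(z)-f_{k+1}(z-4N^2\Delta)=O(1/N).\tag{2}$$

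Also, $f_{k+1}(z)=0$ for $z<\Delta$.

*Smoothing.* Let $S_0=I$. For $k\ge1$, let $S_k$ first average over the right shifts by $0,\Delta,\dots,(N^2-1)\Delta$, and then over the right shifts by $0,1,\dots,N^2\Delta-1$. By (2) for stages $k-1$ and $k$, the operator $S_k$ changes $f_k$ and $f_{k+1}$ by $O(1/N)$. It commutes with $P_k$, so (1) also holds with $S_ku_k$ in place of $u_k$.

*Replacing $P_k$ by $P$.* The two operators coincide for $k=0$, so let $k\ge1$. After the first averaging, $u_k$ increases by at most $\|u_k\|/N^2$ over a distance $\Delta$. After the second, two slopes at distance at most $\Delta$ therefore differ by at most $\|u_k\|/(N^4\Delta)$.

Replacing $D$ by $D^{(k)}$ amounts to linear interpolation over an interval of length $\Delta$, at a point within $\min\{D,\Delta\}$ of an endpoint. Since $\|u_k\|\le N^3/\lambda$, we obtain

$$\|(P-P_k)S_ku_k\|\le\beta\,\mathbb E\min\{D/\Delta,1\}\,\frac{\|u_k\|}{N^4}\le\frac1N .$$

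Summing over $k$ shows that $(I-P)\sum_{k=0}^{\bar k}S_ku_k=1+O(\bar k/N)$ on $[0,Z]$. Take $N$ to be a large constant multiple of $\bar k/\delta$, and rescale the sum slightly to obtain $U$. Each rounded function has at most $N^4$ jumps, so the whole construction has polynomial size. □

### 2.3 The prepaid model

Write $\mathbb Eh(y-D)=G^+(y)+G^-(y)$, where

$$G^+(y)=\mathbb Eh(\max\{y-D,0\}),\qquad G^-(y)=\mathbb Eh(\min\{y-D,0\}).$$

Round $G^-$ on $[-Z,Z]$, extend it by constants, and call the resulting non-increasing function $b$. Round $G^+$ on the same interval to $\sum_iw_i\mathbf 1[y\ge\theta_i]$, where $w_i>0$ and $\theta_i\ge1$, and put

$$H(y)=\sum_iw_i\,U(y-\theta_i).$$

Then $H$ is non-decreasing, $H(0)=0$, and

$$G^+\le H-PH\le(1+\delta)^2G^+\quad\text{on }[-Z,Z].\tag{3}$$

We interpolate $H$ linearly between integers. Let $\Theta$ consist of $0$ and the breakpoints of $H$. We also round $p$, and through Section 5 the symbol $p$ denotes the rounded function.

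In the *prepaid model* we may move from level $x$ to any integer level $y\le x+c$, at cost

$$\kappa(x,y)=p\big((y-x)^+\big)+\big(H(y)-H(x)\big)^+ .$$

We then pay $b(y)$ and observe the demand. Thus discarding stock is allowed and free, but payments already made are not refunded.

**Proposition 3** *The optimal prepaid cost is $\lesssim(1+\delta)^2z^*$. Conversely, a prepaid policy of cost $v$ yields a policy for the original model of cost $\lesssim v$.*

**Proof.** If a policy never discards, telescoping gives

$$\mathbb E\sum_t\beta^{t-1}\big(H(y_t)-H(x_t)\big)=\mathbb E\sum_t\beta^{t-1}(H-PH)(y_t).$$

By (3), its prepaid cost lies between its original cost and $(1+\delta)^2$ times that cost, up to negligible terms.

Now take any prepaid policy, with levels $\hat x_t$ and $\hat y_t$. Simulate it and set $y_t=\max\{x_t,\hat y_t\}$. Then $x_t\ge\hat x_t$ for all $t$. The new policy is feasible and never discards. Moreover, $\kappa(x_t,y_t)\le\kappa(\hat x_t,\hat y_t)$ and $b(y_t)\le b(\hat y_t)$. □

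We now work in the prepaid model. Its optimal costs-to-go before and after production satisfy

$$W(x)=\min_{y\le x+c}\{\kappa(x,y)+V(y)\},\qquad V(y)=b(y)+PW(y).$$

Value iteration shows that both functions are non-increasing. Hence some optimal stationary policy never discards. From any level, every policy has expected cost at most the moderate number

$$M=(p(c)+\max H+\max b)/(1-\beta).$$

## 3 Runs and excursions

### 3.1 Runs

A run produces the same amount for many periods without looking at the inventory. The permitted amounts, or *lot sizes*, are $0=q^0<\dots<q^r=c$. They consist of the points of $\mathcal G_{\delta/3}$ up to $c$ and the right endpoints of the intervals on which $p$ is constant.

Let $J=\lceil\log_2T\rceil$. For $j=1,\dots,J$ define

$$\ell_j=2^{j-1},\qquad\mathcal F_j=\{1\}\cup\{i:\pi_i\ell_j\ge1\},\qquad R_j=\Lambda\sum_{i\in\mathcal F_j}|d_i-d_1|\,\big\lceil\sqrt{m\pi_i\ell_j}\,\big\rceil .$$

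Put $R_0=0$, and note that $R_j$ is non-decreasing in $j$. For a given $j$, the demand $d_i$ is *frequent* if $i\in\mathcal F_j$ and *rare* otherwise. Let $\mu_j$ be the mean of $D$ conditioned on being frequent.

Among $s\le\ell_j$ independent frequent demands, the number equal to $d_i$ is binomial with mean at most $m\pi_i\ell_j$. Bernstein's inequality, applied for each $i\ne1$, gives

$$\Pr\big(\text{their sum differs from }s\mu_j\text{ by more than }R_j\big)\le2me^{-\Lambda}.\tag{4}$$

There are two kinds of *runs* with lot size $q$.

- A *short run* lasts one period.
- A *long run* is specified by $j$ and a power of two $L$ with $16\Lambda\le L\le\ell_j$. Its intended length is drawn from a fixed distribution on $\{1,\dots,L\}$ within negligible total variation distance of the Poisson distribution with mean $L/2$. The run stops early after a rare demand or upon termination.

The intended length can be sampled in polynomial time by rejection, using Stirling's series. We choose a Poisson length because it makes the counts of the different demand values independent.

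A period that starts at $x$ and produces $q$ costs $e_q(x)=\kappa(x,x+q)+b(x+q)$. This function has polynomially many linear pieces. Round it to $\hat e_q$, and put $\hat e_q(u)=\hat e_q(\lfloor u\rfloor)$ for real $u$.

The *rate* of a short run started at $x$ is $\hat e_q(x)$. The rate of a long run is the maximum of $\hat e_q$ over all points within $R_j$ of the segment from $x$ to $x+(L-1)(q-\mu_j)$. The *displacement* of a run is the change in inventory that it causes. We define the displacement to be $+\infty$ if the process terminates.

**Lemma 4** *Let $\alpha>0$ be inverse polynomial, and consider a run with displacement distribution $\nu$. We can compute the following in polynomial time.*

*(a) A step function $\chi(x)$, called the charge, that is at least the expected cost of the run started at $x$. It differs negligibly from the rate times the expected number of periods executed.*

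*(b) A rational distribution $\hat\nu$ with polynomially many atoms, one at $+\infty$ and the others moderate, such that*

$$\mathbb E_\nu f\le\mathbb E_{\hat\nu}f\lesssim\mathbb E_\nu\varphi_\alpha(f)$$

*for every non-increasing $f$ on $\mathbb Z\cup\{+\infty\}$ with moderate values.*

The proof is in the appendix.

### 3.2 Excursions

The *anchors* are the levels $\theta\pm s$ with $\theta\in\Theta$, $s\in\mathcal G_\delta$ and $s\le4Z/\delta$. Their set $\mathcal A$ has polynomial size. Let $\rho(y)$ be the distance from $y$ to $\Theta$. For integer $y$,

$$\rho(y)\le2Z/\delta\quad\Longrightarrow\quad[y,\,y+\delta\rho(y)]\text{ contains an anchor.}\tag{5}$$

The *nodes* are the anchors and an initial node $*$. We put $V(*)=W(0)$, $H(*)=0$ and

$$\gamma=\frac{\delta}{2(|\mathcal A|+1)},\qquad x_{\min}=\min\mathcal A-Z.$$

An *excursion* is a possibly randomized, history-dependent strategy of the following form. From $*$ it starts at level $0$. From an anchor $a$ it starts with one period in which the level after production is $a$, and pays $b(a)$. It then performs at most $\bar K$ runs, where $\bar K$ is a polynomial fixed in Lemma 7. It may discard stock outside runs. It finishes in one of three ways:

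- the process terminates;
- it *lands* on an anchor $a'\le x+c$ from its current level $x$, paying $\kappa(x,a')$;
- it *gives up*, paying $M$, which covers the cost of never producing again.

Runs and landings may start only at levels $x\ge x_{\min}$.

The charge $C$ of an excursion is the sum of the payments just listed and the charges of its runs. Its *end* $a'$ is the anchor on which it lands, or the symbol $\dagger$ in the other two cases. Every function on the nodes is given the value $0$ at $\dagger$.

## 4 Polynomially many runs suffice

Fix a node $a$. We construct an excursion from $a$ that competes with an optimal policy. It serves only the analysis and need not be computable.

### 4.1 Smoothing the production sequence

**Lemma 5** *Any sequence $q'_1,\dots,q'_T\in\{0,\dots,c\}$ can be transformed into lot sizes $q_1,\dots,q_T$ such that $q_t$ depends only on $q'_1,\dots,q'_t$, the new sequence changes value only polynomially often, and for all $t$,*

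$$\sum_{u\le t}q'_u\le\sum_{u\le t}q_u\le(1+\delta)\sum_{u\le t}q'_u,\qquad\sum_{u\le t}p(q_u)\le(1+\delta)\sum_{u\le t}p(q'_u).$$

**Proof.** We may assume $c>0$. Raise each $q'_t$ to the nearest lot size. This preserves its cost and multiplies it by at most $1+\delta/3$.

For $1\le k\le r$, let $N'_k(t)$ count the periods up to $t$ in which the raised amount is at least $q^k$. Define $N_k(t)$ likewise for the new sequence. Put $\delta'=\delta/(3r)$, and let $\langle s\rangle$ be the least element of $\mathcal G_{\delta'}$ that is at least $s$.

Call $k$ *active* in period $t$ if $N_k(t-1)<\langle N'_k(t)\rangle$. Set $q_t=q^k$ for the largest active $k$, and $q_t=0$ if there is none. Induction on $t$ gives $N_k(t)\ge N'_k(t)$. An index can become active only when $\langle N'_k\rangle$ increases, so the sequence changes value $O(r^2\delta^{-1}\log T)$ times.

We show by downward induction on $k$ that

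$$N_k(t)-N'_k(t)\le(r-k+1)\,\delta'N'_k(t),$$

where $N_{r+1}=N'_{r+1}=0$. Let $s\le t$ be the last period in which $k$ is active, or $0$ if there is none. Then $N_k(s)\le(1+\delta')N'_k(s)$. After $s$, the count $N_k$ increases only together with $N_{k+1}$. Hence

$$N_k(t)-N_k(s)=N_{k+1}(t)-N_{k+1}(s)\le N'_{k+1}(t)-N'_{k+1}(s)+(r-k)\delta'N'_{k+1}(t).$$

The right side does not decrease when $N'_{k+1}$ is replaced by $N'_k$. This completes the induction.

Thus $N'_k\le N_k\le(1+\delta/3)N'_k$. Cumulative production and cumulative cost are non-negative linear combinations of these counts, and the lemma follows. □

### 4.2 A simulated facility

Number the periods of the excursion from $1$. For a sufficiently large absolute constant $C_0$, put

$$\zeta=\frac{\gamma}{C_0mJ\Lambda},\qquad K=\big\lceil(C_0mJ\Lambda/\zeta)^2\big\rceil .$$

*Phase* $0$ consists of periods $1,\dots,K$. For $1\le j\le J$, phase $j$ consists of periods $K\ell_j+1,\dots,2K\ell_j$. In phase $j$, the words frequent and rare refer to $\mathcal F_j$. We derive two further sequences from the real demands.

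*Delayed demands $D^\circ_t$.* In phase $0$, let $D^\circ_t=D_t$. At the start of phase $j\ge1$, fill a new first-in-first-out queue with $\ell_j$ independent samples of a frequent demand. If $D_t$ is rare, let $D^\circ_t=D_t$. Otherwise remove the head of the queue, call it $D^\circ_t$, and append $D_t$.

The $D^\circ_t$ are independent copies of $D$, because within each phase we have only replaced the stream of frequent values by a stream with the same distribution. The benefit is that the next $\ell_j$ frequent values are always known.

*Inflated demands $D'_t$.* In phase $j-1$, for $1\le j\le J$, modify the distribution of $D$ as follows. For each $i\in\mathcal F_j\setminus\{1\}$, move probability

$$\omega_{ij}=\zeta\sqrt{\pi_i/(K\ell_j)}$$

from the smaller of $d_1,d_i$ to the larger. In phase $J$ make no change. We have $\omega_{ij}\le\zeta\pi_i/\sqrt K$ and $\pi_1\ge1/m$, so the mass moved to or from any value is at most a fraction $\zeta$ of its probability.

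Carry out these moves on $D^\circ_t$, using independent random numbers drawn in advance. This gives $D'_t\ge D^\circ_t$. Define

$$w_t=\sum_{u<t}(D^\circ_u-D_u),\qquad g_t=\sum_{u<t}(D'_u-D^\circ_u).$$

Let $\mathbb E_0$ refer to the measure obtained by reweighting with the likelihood ratio that gives $D'_1,\dots,D'_T$ the distribution of $D$. Under this measure the pairs $(D^\circ_t,D'_t)$ are still independent of each other and of termination.

**Lemma 6** *(a) Except with negligible probability, $|w_t|+3R_j\le g_t/2$ for all $j$ and all $t$ in phase $j$.*

*(b) Let $Y$ be a function, with moderate values, of the termination time and the pairs $(D^\circ_t,D'_t)$, $t\le T$. Then $\mathbb E\varphi_{-\gamma}(Y)\lesssim\mathbb E_0Y$.*

**Proof.** (a) The claim is trivial in phase $0$. The contribution of a later phase to $w_t$ is the initial sum of its queue minus the current or final sum. By (4) and a union bound, $|w_t|\le2JR_j$ throughout phase $j$, except with negligible probability.

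The number of moves between $d_1$ and $d_i$ in phase $j-1$ is binomial. Its mean is at least $\frac12K\ell_j\omega_{ij}\ge\frac12C_0mJ\Lambda\sqrt{\pi_i\ell_j}$. By Chernoff's bound, it is at least $10J\Lambda\lceil\sqrt{m\pi_i\ell_j}\rceil$, except with negligible probability. Each such move adds $|d_i-d_1|$ to $g_t$. So $g_t\ge10JR_j$ throughout phase $j$.

(b) In one period of phase $j-1$, the chi-square divergence of the inflated distribution from the true one is at most

$$\sum_i\frac{\omega_{ij}^2}{\pi_i}+\frac1{\pi_1}\Big(\sum_i\omega_{ij}\Big)^2\le\frac{2m^2\zeta^2}{K\ell_j}.$$

This phase has at most $K\ell_j$ periods. The logarithm of the likelihood ratio is therefore a sum of independent terms of absolute value at most $2\zeta$, with mean and variance $O(m^2J\zeta^2)$ under either measure. By Bernstein's inequality it lies in $[-\gamma,\gamma]$, outside an event that is negligible under both measures. Finally, $\lambda\varphi_{-\gamma}(Y)\le Y$ whenever $e^{-\gamma}\le\lambda\le e^\gamma$. □

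The *simulated facility* starts at node $a$, faces the demands $D'_t$, and follows an optimal stationary policy that never discards. Denote its levels and amounts by $x'_t,y'_t,q'_t$. If $a$ is an anchor, then $x'_1=y'_1=a$.

The real facility starts at the same level and produces the amounts $q_t$ given by Lemma 5. Put

$$s_t=\sum_{u\le t}(q_u-q'_u)\ge0,\qquad\sigma_t=s_t+g_t/2 .$$

Then

$$x_t-x'_t=s_{t-1}+g_t+w_t.\tag{6}$$

Let $\tau$ be the first period in which $[y'_t,y'_t+\sigma_t]$ contains an anchor. If $a$ is an anchor, period $1$ is excluded. In period $\tau$ the real facility lands on the lowest such anchor $a'$. By (6) and Lemma 6(a), we have $a'\le x_\tau+q_\tau$ except with negligible probability, so the landing is feasible.

Note that $\tau$ is determined by the past of the pairs $(D^\circ_t,D'_t)$. It does not use the real inventory level, which contains information about future simulated demands.

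Write $\rho_t=\rho(y'_t)$. Since $\sigma_t\le2Z$ for $t\le T$, property (5) implies, within the first $T$ periods,

$$\sigma_t\le\delta\rho_t\quad(t<\tau),\qquad a'-y'_\tau\le\delta\rho_\tau.\tag{7}$$

### 4.3 Counting the runs

**Lemma 7** *There is a polynomial $\bar K$ such that, except with negligible probability, the real facility can carry out this strategy up to period $T$ with at most $\bar K$ runs. Moreover, the rate in force in a period $t$ of phase $j$ is then at most $(1+\delta)e_{q_t}(u_t)$ for some integer $u_t$ with $|u_t-x_t|\le3R_j$.*

**Proof.** Use short runs in phase $0$. Divide phase $j\ge1$ into $K$ blocks of $\ell_j$ periods. At any moment, the queue determines all simulated demands up to the end of the block, provided that no rare demand occurs. Under that proviso we know the coming amounts $q_t$, and we know $\tau$ if it falls in the block.

Plan a *segment* that extends as far as possible within the block, has a constant amount $q$, and ends before $\tau$ and no later than $T$. Plan a new segment when it is completed, or after a rare demand. The expected number of rare demands in a phase is at most $mK$, so there are at most $2mK$, except with negligible probability. By Lemma 5, the number of segments is then polynomial.

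Suppose that a segment starts at level $x$, and put $\xi(s)=x+s(q-\mu_j)$. Apply (4) to all windows of consecutive frequent demands. Except with negligible probability, the level after $s$ uninterrupted periods is within $R_j$ of $\xi(s)$.

The step function

$$E(\xi)=\max\{\hat e_q(u):|u-\xi|\le2R_j\}$$

has polynomially many pieces, and $\xi(s)$ is monotone in $s$. So we can split the segment into polynomially many parts, on each of which $\xi(s)$ stays in one piece.

While at least $32\Lambda$ periods of a part remain, perform the long run whose $L$ is the largest power of two not exceeding the remainder. Except with negligible probability, its intended length is at least $L/4$, and hence at least one eighth of the remainder. Finish the part with short runs. This uses $O(\log T+\Lambda)$ runs per part.

The rate of each of these runs is at most the constant value of $E$ on the part. For every period of the part, that value is attained by $\hat e_q$ within $2R_j$ of the corresponding $\xi(s)$, and hence within $3R_j$ of the actual level. □

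To obtain an excursion, we give up after period $T$, or if a prescribed step is infeasible, or if more than $\bar K$ runs are needed. These events have negligible probability. All charges are moderate, so these events have a negligible effect on the expectations below.

### 4.4 Comparing the costs

**Proposition 8** *There is a function $\Psi\ge0$ on the nodes, with $\Psi(*)\le(1+O(\delta))W(0)$, such that every node $a$ has an excursion satisfying*

$$\mathbb E\,[\,C+\Psi(a')\,]\lesssim\Psi(a).$$

**Proof.** Use the excursion just constructed. Let $\bar t$ be the minimum of $\tau$, $T$ and the last period before termination. Let $C'$ be the cost of the simulated facility through period $\bar t$, omitting $b(y'_\tau)$ if $\bar t=\tau$. Put $V'=V(y'_\tau)$ if $\bar t=\tau$, and $V'=0$ otherwise.

Let $\tilde C$ be obtained from $C$ by charging each executed period of a run its rate. By Lemma 4(a), $\mathbb EC\lesssim\mathbb E\tilde C$. We first compare $\tilde C$ with $C'$ on each sample path outside the exceptional events.

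*Production and backlogging.* For $t<\tau$, equations (6) and (7) and Lemmas 6(a) and 7 give

$$u_t\ge x'_t,\qquad y'_t\le u_t+q_t\le y'_t+3\sigma_t\le y'_t+3\delta\rho_t .$$

For the first period from an anchor we take $u_1=a$. It follows that $b(u_t+q_t)\le b(y'_t)$. The landing produces at most $q_\tau$. By Lemma 5, the real $p$-costs are therefore at most $1+\delta$ times the simulated ones.

*Holding.* Apart from the factor $1+\delta$ in the rate, the $H$-charge of period $t$ is the increase of $H$ over an interval $I_t$. Here $I_t=[u_t,u_t+q_t]$ for $t<\tau$, and $I_\tau=[x_\tau,a']$, which may be empty. In all cases,

$$|I_t|\le q_t,\qquad I_t\subseteq[x'_t,\ y'_t+3\delta\rho_t],\tag{8}$$

and for $t=\tau$ we may replace $3\delta$ by $\delta$. Call the $H$-charge minus $H(y'_t)-H(x'_t)$ the *excess* of period $t$.

Let $A'=\sum_{t\le\bar t}(H(y'_t)-H(x'_t))$ be the simulated $H$-cost. Let $\Omega$ be the total variation of $H$ along the continuous path through $x'_1,y'_1,x'_2,\dots,y'_{\bar t}$. Then

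$$\Omega=2A'+H(a)-H(y'_{\bar t}).\tag{9}$$

We claim that the total excess is at most $5\delta\Omega$. By (8), a period with $y'_t\in\Theta$ has no positive excess. Every other $y'_t$ belongs to a *visit*, meaning a maximal portion of the path inside one component of $\mathbb R\setminus\Theta$. Fix a visit. Let $\lambda$ be the slope of $H$ there, and let $\Omega_0$ be the variation of $H$ along the visit.

Suppose first that the visit starts at a point of $\Theta$. Then $\lambda\rho_t\le\Omega_0$ for each of its periods. By (8), its first period has excess at most $3\delta\Omega_0$, and period $\tau$, if present, has excess at most $\delta\Omega_0$. For each of the other periods, $x'_t$ also lies in the visit, so the excess equals $\lambda(q_t-q'_t)$. These periods are consecutive. If $t$ is the last of them, their total excess is at most $\lambda s_t\le\delta\lambda\rho_t\le\delta\Omega_0$.

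Otherwise the visit is an initial portion of the path. Each of its periods has excess at most $\lambda(q_t-q'_t)$. By Lemma 5, the total is at most $\delta\lambda\sum q'_t\le\delta\Omega_0$. This proves the claim.

We also have

$$H(a')\le H(y'_{\bar t})+\Omega/2.\tag{10}$$

This is trivial if $a'=\dagger$ or $\rho_\tau=0$. If the last visit starts in $\Theta$, it follows from (7). If the whole path is one visit, then $a'$ lies in the same component by (7), and

$$a'-y'_\tau\le\sigma_\tau\le\delta\sum_{t\le\tau}q'_t+\tfrac12\sum_{t<\tau}D'_t .$$

The right side is at most half the length of the path, which gives (10).

By the claim, (9) and (10), the total $H$-charge plus $10\delta H(a')$ is at most $(1+20\delta)A'+10\delta H(a)$. Adding the other costs yields

$$\frac{\tilde C}{1+\delta}+10\delta H(a')\le(1+20\delta)C'+10\delta H(a).\tag{11}$$

Since $V$ is non-increasing, we also have $V(a')\le V'$.

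*Removing the inflation.* Under $\mathbb E_0$ the simulated facility acts optimally against the true demand distribution, and $\tau$ is a stopping time. Optional stopping gives $\mathbb E_0[C'+V']\le V(a)$.

Take $\psi^-$ from Lemma 1 for the values of $V$ at the nodes. With $\lambda^-=\lambda^-_{V(a)}\ge1$, two applications of Lemma 6(b) give

$$\mathbb E\psi^-(V')-\psi^-(V(a))\le\lambda^-\,\mathbb E\varphi_{-\gamma}\big(V'-V(a)\big)\lesssim-\mathbb E_0C'\lesssim-e^{-\gamma}\,\mathbb EC' .$$

Together with (11), this proves the proposition for

$$\Psi=(1+\delta)\big[\,10\delta H+(1+20\delta)e^\gamma\,\psi^-\!\circ V\,\big].$$

The bound on $\Psi(*)$ holds because $H(*)=0$. □

## 5 The approximation scheme

### 5.1 A dynamic programming test

The *nominal model* is obtained by giving every run the cost $\chi$ and the displacement distribution $\hat\nu$ of Lemma 4, with $\alpha=\gamma/(2\bar K+1)$. Write $\hat{\mathbb E}$ for expectation in this model. Each excursion from a node $a$ defines a linear inequality in a vector $v$ indexed by the nodes:

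$$v(a)\le\hat{\mathbb E}\,[\,C+v(a')\,].\tag{12}$$

**Lemma 9** *Given a rational vector $v$ with entries in $[0,M]$, we can do one of the following in time polynomial in the parameters and the encoding length of $v$.*

*(a) Return a violated inequality (12), whose encoding length is bounded by a polynomial independent of $v$. Its excursion starts runs and landings at only polynomially many levels, which are also returned.*

*(b) Accept $v$. In this case every excursion from every node $a$ satisfies*

$$0\lesssim\mathbb E\big[e^\gamma C+\varphi_\gamma\big(v(a')-v(a)\big)\big].\tag{13}$$

**Proof.** Fix $a$. For $k=0,\dots,\bar K$, put $F_k(+\infty)=-v(a)$. For an integer $x$, take the minimum of

- $M-v(a)$;
- $\kappa(\tilde x,a')+v(a')-v(a)$, over $x_{\min}\le\tilde x\le x$ and anchors $a'\le\tilde x+c$;
- if $k\ge1$, $\chi(\tilde x)+\sum_z\hat\nu(z)F_{k-1}(\tilde x+z)$, over $x_{\min}\le\tilde x\le x$ and all runs.

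Obtain $F_k(x)$ by raising this minimum $u$ to the next point of a fixed signed geometric grid. We choose the grid so that $u\le F_k(x)\lesssim\varphi_\alpha(u)$, and polynomially many grid points suffice.

Each $F_k$ is a non-increasing step function on $\mathbb Z\cup\{+\infty\}$. The expressions being minimized have polynomially many linear pieces in $\tilde x$. Hence $F_k$ can be computed explicitly, and its breakpoints are moderate.

On the leftmost step of $F_k$ the recursion prescribes giving up. On any other step it prescribes discarding down to the left endpoint and acting there, since the minimum at that endpoint is attained by an action at the endpoint itself. This defines an excursion that acts at polynomially many levels.

Let $F=F_{\bar K}(0)$ if $a=*$, and otherwise let

$$F=b(a)+\beta\,\mathbb EF_{\bar K}(a-D)-(1-\beta)v(a).$$

If $F<0$, the excursion violates (12). A forward pass over its levels computes the coefficients exactly, and we are in case (a).

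Suppose that $F\ge0$ for every node. Consider any continuation of an excursion from level $x$ with at most $k$ runs, and let $C$ be its remaining charge. We claim that

$$F_k(x)\lesssim\mathbb E\big[e^{(2k+1)\alpha}C+\varphi_{(2k+1)\alpha}\big(v(a')-v(a)\big)\big].$$

This follows by induction on $k$, conditioning on the first action. Each run introduces $\varphi_\alpha$ twice, once through Lemma 4(b) and once through the grid. Convexity moves $\varphi_\alpha$ inside the expectation, and subadditivity distributes it over the two terms. The case $k=\bar K$ gives (13). □

### 5.2 Description and correctness

We use the ellipsoid method in the following form (Grötschel, Lovász and Schrijver 1988). Suppose that a polynomial-time routine either accepts a given point or returns a violated inequality of polynomially bounded encoding length. Then in polynomial time we can find either an accepted point or a list of returned inequalities that has no solution.

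The scheme has three steps.

1. Construct the prepaid model, the anchors and the nominal model.
2. For a trial value $z$, run the ellipsoid method with the constraints $0\le v\le M$ and $v(*)\ge z$ and the test of Lemma 9. By bisection, find $z_1<z_2\le z_1+\eta/2$ such that a point is accepted at $z_1$ and an infeasible list is returned at $z_2$.
3. Let $X$ be the set of levels returned with that list. Solve the nominal model in which, at each decision, we either give up or discard down to a level in $X$ and perform a run or a landing. Convert its optimal policy by Proposition 3.

The bisection can be started, because $v=0$ satisfies every inequality at $z=0$, while the constraints are infeasible for $z>M$.

**Theorem 10** *For the model of Section 1 and any $\epsilon,\eta\in(0,1)$, a deterministic algorithm computes a randomized policy and a number $\hat z$ such that*

$$z^*\le\text{discounted cost of the policy}\le\hat z\le(1+\epsilon)z^*+\eta .$$

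*Its running time is polynomial in $n$, $1/\epsilon$ and $\log(1/\eta)$. Each decision of the policy takes time polynomial in these quantities and the encoding length of the levels it tracks.*

**Proof.** Let $v$ be the point accepted at $z_1$. Take $\psi^+$ from Lemma 1 for the entries of $v$. For the excursions of Proposition 8, inequality (13) gives

$$\psi^+(v(a))\lesssim\mathbb E\big[e^{2\delta}C+\psi^+(v(a'))\big].$$

Hence $\Phi=\psi^+\!\circ v-e^{2\delta}\Psi$ satisfies $\Phi(a)\lesssim\mathbb E\Phi(a')$ at every node.

Let $\Phi_{\max}\ge0$ be the maximum of $\Phi$ over $\mathcal A\cup\{\dagger\}$. An excursion from an anchor ends in $\dagger$ with probability at least $1-\beta$. So $\Phi_{\max}\lesssim\beta\Phi_{\max}$, and $\Phi_{\max}$ is negligible. It follows that $\Phi(*)\lesssim0$, and therefore

$$z_1\le v(*)\le\psi^+(v(*))\lesssim(1+O(\delta))W(0)\lesssim(1+O(\delta))z^* .$$

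The problem in Step 3 is a Markov decision problem of polynomial size. Every run, and every period following a landing, has a positive probability of termination. Linear programming therefore solves it in polynomial time.

Let $\bar v$ be its optimal values at the nodes. They lie in $[0,M]$. They also satisfy all listed inequalities (12), because the listed excursions are available in this problem. Since the list is infeasible, $\bar v(*)<z_2$.

The optimal nominal cost on arrival at level $x$ is defined for every integer $x$. It is non-negative and non-increasing, since a higher level offers more points of $X$. By Lemma 4, replacing the charges and the distributions $\hat\nu$ by their true counterparts does not increase the right sides of the optimality equations. Iterating these inequalities shows that the policy has prepaid cost at most $\bar v(*)$.

Proposition 3 now gives the result, with $\hat z=z_2+\eta/4$ and $\delta$ a sufficiently small multiple of $\epsilon$. To execute the policy we store the actual level, the level in the prepaid model, and the current run with its remaining length. □

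### 5.3 Complexity

The parameters are chosen in a fixed order. First $\delta$ and $\Lambda$ determine $H$, the runs and the anchors. These determine $\gamma$, then $\zeta$ and $K$, then $\bar K$, and finally $\alpha$. Each stage is polynomial in the preceding ones. The resulting degree is large, and we have not tried to reduce it.

Unless P = NP, the dependence on $1/\epsilon$ in Theorem 10 cannot be replaced by a dependence on $\log(1/\epsilon)$. Take $c=0$, $\beta=1/2$, equally likely demands, and $h(x)=\mathbf 1[x\le-s]$. The optimal values for $s$ and $s+1$ differ by

$$\sum_t2^{1-t}\Pr(D_1+\dots+D_t=s).$$

Deciding whether $s$ is a sum of demand values is the unbounded subset sum problem. It remains NP-complete when every representation has at most $m$ terms. For such instances the difference is either $0$ or at least $(2m)^{-m}$.

## 6 Special cases and extensions

In this section $p$ again denotes the original production cost.

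### 6.1 Average cost

**Theorem 11** *In the model of Section 1, suppose that $0<\mathbb ED<c$ and that $h(x)\ge|x|$ whenever $|x|\ge2^n$. Then a randomized policy of average cost at most $(1+\epsilon)\bar z+\eta$ can be computed in time polynomial in $n$, $1/\epsilon$ and $\log(1/\eta)$.*

**Proof.** We repeatedly restart a discounted policy, after modifying it so that restarting is cheap.

Let $Q_1=0$ and $Q_{t+1}=(Q_t+D_t-c)^+$. Both $\mathbb ED$ and $c-\mathbb ED$ are at least $2^{-n}$. Hoeffding's lemma and the maximal inequality give $\Pr(Q_t\ge s)\le e^{-s/\Gamma}$ with $\Gamma=2^{O(n)}$. The policy $y_t=-Q_t$ is feasible, so $\bar z\le2^{\mathrm{poly}(n)}$. Let $B\ge2^{n+2}$ be a sufficiently large integer with $\log B$ polynomial in $n$, $\log(1/\epsilon)$ and $\log(1/\eta)$.

*Trimming.* Given a policy with levels $y_t$, put

$$\tilde y_t=\operatorname{median}\{-B-Q_t,\ y_t,\ B-Q_t\}.$$

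From period $2$ on, all three sequences use production amounts in $[0,c]$, and hence so does their median. Also $\tilde y_1=y_1$. So the trimmed policy is feasible.

We have $\tilde y_t=y_t$ unless $|y_t|\ge B/2$ or $Q_t>B/2$, and

$$\Pr(|y_t|\ge B/2)\le(4/B)\,\mathbb Eh(y_t-D_t).\tag{14}$$

A period with $\tilde y_t\ne y_t$ affects two production amounts, and so adds at most $2p(c)$ to the production cost. The inventory cost can increase only if $Q_t>B/2$, and it is then at most $(2+4Q_t)^n$. For our choice of $B$, trimming therefore turns a discounted cost $z$ into at most $(1+\epsilon)z+\eta/(1-\beta)$, for every $\beta$.

*Steering.* To steer from level $x$ to a target $y$, produce $\min\{c,(y-x_t)^+\}$ until the level after production equals $y$. By Hoeffding's inequality, the time needed has an exponential tail on the scale $2^{O(n)}(1+|x|+|y|)$. The expected cost is thus at most $(2+|x|+|y|)^{\mathrm{poly}(n)}$.

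Consequently there is a bound $B_1=B^{\mathrm{poly}(n)}$ on the expected cost of steering to any target in $[-B,B]$, either from $0$ or from the level of a trimmed policy at an independent time. This bound does not depend on $\beta$. Choose $1-\beta=\eta/B_1$.

*The policy.* Apply Theorem 10 with this $\beta$, enlarging the size parameter to cover it, and trim the resulting policy. Its first level $y_1$ is deterministic. Follow the policy for a geometric number of periods with mean $1/(1-\beta)$, steer to $y_1$, and repeat. By the renewal-reward theorem, the average cost is at most

$$(1+\epsilon)^2(1-\beta)z^*+O(\eta).$$

*Comparison with $\bar z$.* Take a policy of average cost at most $\bar z+\eta$. Let $V_\beta(y)$ be the optimal discounted cost in the original model from level $y$ after production. Then $\mathbb EV_\beta(y_t)$ is at most the expected discounted cost of this policy from period $t$ on. Averaging over $t$ gives

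$$\limsup_{N\to\infty}\frac1N\sum_{t\le N}\mathbb EV_\beta(y_t)\le\frac{\bar z+\eta}{1-\beta}.$$

By (14), the long-run expected fraction of periods with $|y_t|>B$ is at most $\epsilon/2$. So some $y\in[-B,B]$ satisfies $(1-\beta)V_\beta(y)\le(1+\epsilon)(\bar z+\eta)$. Steering from $0$ to this $y$ shows that $(1-\beta)z^*\le(1+\epsilon)\bar z+O(\eta)$. Rescaling $\epsilon$ and $\eta$ completes the proof. □

### 6.2 Purely relative error

If $h$ vanishes on a long interval, the optimum can be positive and doubly exponentially small. This is why the term $\eta$ appears. Under the usual assumption on $h$ it can be removed.

**Corollary 12** *Suppose that $h(x)>0$ for all $x\ne0$. Then the discounted problem has an FPTAS. Under the assumptions of Theorem 11, so does the average cost problem.*

**Proof.** If $m=1$ and producing $d_1$ in every period is feasible and free, that policy is optimal. If $m\ge2$, every period has expected cost at least $\pi_m$. In the remaining case, the first period costs at least $1$, and so does any pair of consecutive periods. In the last two cases we have $z^*,\bar z\ge\pi_m/2$, and we take $\eta=\epsilon\pi_m/2$. □

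The corollary covers a setup cost plus a linear production cost, with positive linear holding and backlogging costs. It also allows batch costs, quantity discounts with non-decreasing total cost, overtime premiums, stepwise storage costs and fixed stockout penalties.

### 6.3 Start-up and reservation costs

In the model of Karmarkar, Kekre and Kekre (1987), the facility is on or off in each period and can produce only when it is on. Every period in which it is on costs $R$, and every switch from off to on costs $S$. We assume that it is initially off, and that $n$ also bounds the encoding length of the non-negative integers $R$ and $S$. Van Hoesel and Wagelmans treated the deterministic finite-horizon version.

**Theorem 13** *Theorems 10 and 11 remain true with start-up and reservation costs.*

**Proof.** Attach the status of the facility to every state and every anchor, and include $R$ and $S$ in $M$. Treat "off" as an extra lowest lot size, with amount and cost $0$, and add $R$ to the cost of the other lot sizes. A run or a landing also pays $S$ if it switches the facility on.

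Proposition 3 holds if the status is copied. For each status the value functions are non-increasing, and $V(y,\text{on})\le V(y,\text{off})$. The recursion of Lemma 9 is computed for both statuses. It remains to adapt the use of Lemma 5.

Let $K_1$ bound the number of changes in that lemma, with the extra lot size, and put $K_2=\lceil(K_1+2)/\delta\rceil$. Up to and including the $K_2$-th start-up of the simulated facility, copy its status and apply Lemma 5 to the periods in which it is on. Afterwards, apply Lemma 5 afresh to all periods, using the extra lot size. At the landing, switch on if the simulated facility is on.

The inequalities of Lemma 5 still hold, and the number of changes is still polynomial. The start-ups of the second stage and the possible switch at the landing cost at most $(K_1+2)S+R$. This is at most $\delta$ times the amount $K_2(S+R)$ that the simulated facility has already paid. So (11) holds with a larger constant in place of $20$, and $V(a')\le V'$ remains true.

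In the proof of Theorem 11, let the trimmed policy be on whenever it produces or the untrimmed policy is on. Let steering end in the required status, and replace $p(c)$ by $p(c)+R+S$. □

### 6.4 Finite horizon with time-varying data

If the periods are listed in the input, a short separate argument handles monotone costs. It even permits returns and costly, capacitated removal of stock. For deterministic models with both supply and demand, see Chubanov and Pesch (2012).

Consider periods $1,\dots,T$ with independent integer demands $D_t$ of either sign, whose rational distributions are listed explicitly. The amount $q_t$ is chosen from a given integer interval containing $0$. The functions $p_t$ and $h_t$ satisfy the assumptions made on $h$ in Section 1.

**Theorem 14** *Minimizing the expected total cost in this finite-horizon model admits an FPTAS.*

**Proof.** Let $\mathcal V$ be the set of sums of a non-decreasing and a non-increasing non-negative step function, each with finitely many steps. We claim that a step function $f$ belongs to $\mathcal V$ if and only if

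$$f(x_0)-f(x_1)+f(x_2)-\dots+f(x_{2k})\ge0\quad\text{whenever }x_0\le x_1\le\dots\le x_{2k}.\tag{15}$$

Non-negative monotone functions satisfy (15). Conversely, let $A(x)$ be the sum of the upward jumps of $f$ up to $x$. Then $f-A$ is non-increasing. Its limit at $+\infty$ is $f(-\infty)$ minus the sum of all downward jumps, which is a sum of the form (15). This proves the claim.

The set $\mathcal V$ contains the rounded functions $h_t$, extended by constants beyond the reachable levels. It is closed under shifts and non-negative combinations. We show that it is also closed under $f\mapsto g$, where

$$g(x)=\min_q\{p_t(q)+f(x+q)\}.$$

We verify (15) for $g$ by induction on $k$. For even $i$, let $y_i$ be an optimal target from $x_i$. Suppose that a neighbouring point $x_{i\pm1}$ lies weakly between $x_i$ and $y_i$. It can reach $y_i$ at no greater cost, so $g(x_{i\pm1})\le g(x_i)$. Delete both points and use the induction hypothesis.

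Otherwise $y_0\le x_1\le y_2\le\dots\le y_{2k}$. We have $g(x_i)\ge f(y_i)$ for even $i$ and $g(x_i)\le f(x_i)$ for odd $i$. So (15) for $g$ follows from (15) for $f$.

Now round all cost functions and perform the usual backward recursion on explicit step functions. After each period, decompose the value function into its two monotone parts, and raise each part to values of the form $\eta(1+\delta)^i$ with $i\ge0$. The result stays in $\mathcal V$ and has polynomially many steps. The corresponding policy costs at most $(1+\delta)^{T+1}(z^*+2T\eta)$, where $z^*$ is now the finite-horizon optimum.

Let $\pi$ be the product over all periods of the smallest demand probability. Every deterministic policy costs either $0$ or at least $\pi$. It therefore suffices to take $\delta=\epsilon/(8T)$ and $\eta=\epsilon\pi/(8T)$. □

## 7 Concluding remarks

Monotonicity of the costs was known to suffice for approximating deterministic lot-sizing. We have shown that, under the assumptions of Sections 1 and 6.1, it also suffices with random demand and an infinite horizon. No description of an optimal policy is needed, and neither is convexity or the option to dispose of stock.

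The infinite-horizon results use an explicitly listed, non-negative demand distribution that is the same in every period. We do not know whether they extend to returns or to Markov-modulated demand. Our policies are randomized and keep a small amount of memory, and it is open whether a deterministic stationary policy with the same guarantee can be computed in polynomial time.

## Appendix: Proof of Lemma 4

For a short run, take $\chi=\hat e_q$ and $\hat\nu=\nu$. Consider a long run, and put $u=L/2$.

Up to a negligible error in total variation, its periods are the points in $[0,u]$ of a Poisson process of rate $1$, up to and including the first *stopping point*. The points are of three independent kinds.

- For each $i\in\mathcal F_j$, ordinary points occur at rate $\beta\pi_i$ and add $q-d_i$ to the level.
- For each $i\notin\mathcal F_j$, stopping points occur at rate $\beta\pi_i$ and add $q-d_i$.
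- Further stopping points occur at rate $1-\beta$ and add $+\infty$.

Let $\lambda\ge1-\beta$ be the total rate of stopping points.

(a) The expected number of periods is $(1-e^{-\lambda u})/\lambda$, up to a negligible error. By (4), no period costs more than the rate, except with negligible probability. As a function of $x$, the rate is a maximum of $\hat e_q$ over a sliding window, so it has polynomially many steps. Multiply it by a rational approximation of the expected number of periods, and add a bound on the negligible errors.

(b) Call two distributions *$\alpha'$-close* if every left or right tail probability of either one is $\lesssim e^{\alpha'}$ times the corresponding tail probability of the other. Taking mixtures preserves closeness, and under convolution the parameters add.

A distribution with moderate support and computable distribution function can be *compressed* to an $\alpha'$-close one with polynomially many atoms. To do so, round the values of the distribution function to a rational grid that is geometric towards both $0$ and $1$, down to distance $e^{-\Lambda}$. The atoms are located by binary search.

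A Poisson distribution with moderate mean can also be approximated in this sense. Its mass outside a moderate interval is negligible. Its probabilities are unimodal, and their logarithms can be computed by Stirling's series. Binary search therefore splits the range where they exceed $e^{-\Lambda}$ into polynomially many intervals, on each of which they are constant up to a factor $e^{\alpha'}$. Replace them by constants on these intervals, normalize, and compress.

Let $Y_s$ be the displacement caused by the ordinary points in $[0,s]$. It is a sum of at most $m$ independent multiples of Poisson variables. We approximate it by convolving and compressing in turn.

Let $\xi$ be the time of the first stopping point, which is exponential with rate $\lambda$. If $\xi>u$, the displacement is $Y_u$. Otherwise it is $Y_\xi$ plus an independent final step with known distribution.

Since $u$ is a power of two, the binary digits of $\xi$ are independent given $\xi<u$. Thus $Y_\xi$ is a sum of independent terms, where the term for the digit of value $2^k$ is a mixture of $0$ and $Y_{2^k}$. The digits with $2^k<e^{-\Lambda}$ contribute nothing, except with negligible probability. All mixture weights can be computed with negligible error.

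Altogether we use polynomially many convolutions, mixtures and compressions. With a sufficiently small inverse polynomial precision in each, we obtain a distribution function $F$ that is $\alpha'$-close to $\nu$, where $\alpha'\le\alpha/2$ and $e^{\alpha'}$ is rational. Let $\eta'$ be an explicit negligible bound on the additive errors. Define $\hat\nu$ by

$$\hat\nu(-\infty,z]=\min\big\{e^{\alpha'}F(z)+\eta',\ \ 1-e^{-\alpha'}\big(1-F(z)-\eta'\big)\big\}\qquad(z\ge-2^nL),$$

with no mass below $-2^nL$ and the remaining mass at $+\infty$. The remaining mass is positive because $\nu(+\infty)\ge1-\beta$.

Both terms in the minimum are at least $\nu(-\infty,z]$. This gives $\mathbb E_\nu f\le\mathbb E_{\hat\nu}f$ for non-increasing $f$.

Up to negligible terms, the left tails of $\hat\nu$ are at most $e^\alpha$ times those of $\nu$, and its right tails are at least $e^{-\alpha}$ times those of $\nu$. For $s>0$, the set $\{f>s\}$ is a left tail and the set $\{f<-s\}$ is a right tail. Integrating over $s$ gives $\mathbb E_{\hat\nu}f\lesssim\mathbb E_\nu\varphi_\alpha(f)$. □

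## References

Chen, S., and M. Lambrecht. 1996. X-Y Band and Modified (s,S) Policy. *Operations Research* **44**, 1013–1019.

Chubanov, S., M.Y. Kovalyov and E. Pesch. 2006. An FPTAS for a Single-Item Capacitated Economic Lot-Sizing Problem with Monotone Cost Structure. *Mathematical Programming* **106**, 453–466.

Chubanov, S., and E. Pesch. 2012. An FPTAS for the Single-Item Capacitated Economic Lot-Sizing Problem with Supply and Demand. *Operations Research Letters* **40**, 445–449.

Federgruen, A., and P. Zipkin. 1986. An Inventory Model with Limited Production Capacity and Uncertain Demands, I and II. *Mathematics of Operations Research* **11**, 193–215.

Gallego, G., and A. Scheller-Wolf. 2000. Capacitated Inventory Problems with Fixed Order Costs: Some Optimal Policy Structure. *European Journal of Operational Research* **126**, 603–613.

Grötschel, M., L. Lovász and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

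Halman, N., D. Klabjan, C.-L. Li, J. Orlin and D. Simchi-Levi. 2014. Fully Polynomial Time Approximation Schemes for Stochastic Dynamic Programs. *SIAM Journal on Discrete Mathematics* **28**, 1725–1796.

Halman, N., D. Klabjan, M. Mostagir, J. Orlin and D. Simchi-Levi. 2009. A Fully Polynomial-Time Approximation Scheme for Single-Item Stochastic Inventory Control with Discrete Demand. *Mathematics of Operations Research* **34**, 674–685.

Halman, N., and G. Nannicini. 2019. Toward Breaking the Curse of Dimensionality: An FPTAS for Stochastic Dynamic Programs with Multidimensional Actions and Scalar States. *SIAM Journal on Optimization* **29**, 1131–1163 (arXiv:1811.11680).

Halman, N., J.B. Orlin and D. Simchi-Levi. 2012. Approximating the Nonlinear Newsvendor and Single-Item Stochastic Lot-Sizing Problems When Data Is Given by an Oracle. *Operations Research* **60**, 429–446.

Iglehart, D.L. 1963. Optimality of (s,S) Policies in the Infinite Horizon Dynamic Inventory Problem. *Management Science* **9**, 259–267.

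Karmarkar, N., and R.M. Karp. 1982. An Efficient Approximation Scheme for the One-Dimensional Bin-Packing Problem. *Proceedings of the 23rd Symposium on Foundations of Computer Science*, 312–320.

Karmarkar, U.S., S. Kekre and S. Kekre. 1987. The Dynamic Lot-Sizing Problem with Startup and Reservation Costs. *Operations Research* **35**, 389–398.

Krylov, N.V. 1999. Approximating Value Functions for Controlled Degenerate Diffusion Processes by Using Piece-Wise Constant Policies. *Electronic Journal of Probability* **4**, paper 2.

Levi, R., M. Pál, R.O. Roundy and D.B. Shmoys. 2007. Approximation Algorithms for Stochastic Inventory Control Models. *Mathematics of Operations Research* **32**, 284–302.

Li, J., and T. Shi. 2014. A Fully Polynomial-Time Approximation Scheme for Approximating a Sum of Random Variables. *Operations Research Letters* **42**, 197–202.

O'Cinneide, C.A. 1993. Entrywise Perturbation Theory and Error Analysis for Markov Chains. *Numerische Mathematik* **65**, 109–120.

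Scarf, H. 1960. The Optimality of (S,s) Policies in the Dynamic Inventory Problem. In *Mathematical Methods in the Social Sciences*, Stanford University Press, 196–202.

Solan, E. 2003. Continuity of the Value of Competitive Markov Decision Processes. *Journal of Theoretical Probability* **16**, 831–845.

Van Hoesel, C.P.M., and A.P.M. Wagelmans. 1997. Fully Polynomial Approximation Schemes for Single-Item Capacitated Economic Lot-Sizing Problems. Econometric Institute Report 9735/A, Erasmus University Rotterdam. Published in *Mathematics of Operations Research* **26** (2001), 339–357.

Zheng, Y.-S., and A. Federgruen. 1991. Finding Optimal (s,S) Policies Is About as Simple as Evaluating a Single Policy. *Operations Research* **39**, 654–665.
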